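\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{SA-\arabic{lem}}
\setlist[enumerate]{label=\normalfont(\roman*),noitemsep,leftmargin=*}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\W}{\mathtt{WBATE}}
\DeclareMathOperator{\dist}{dist}
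\DeclareMathOperator{\area}{area}

\begin{document}

\title{Boundary Discontinuity Designs with Hidden Borders:\\ Minimax Estimation and Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boundary discontinuity designs assume that mean potential outcomes are smooth across the assignment boundary. In applications, other borders may cross that boundary or run along it. We study bivariate designs in which the means have $s$ bounded derivatives only outside an unknown set of finite length, the \emph{hidden borders}. The assignment boundary is polygonal, the score density is bounded above and below, and the errors are sub-Gaussian. We show that the treatment effect curve can be estimated at the usual uniform rate, except on a part of the boundary about as long as the hidden borders. For the weighted average effect, one hidden district limits every linear estimator to the worst-case rate $n^{-1/3}$. If the hidden length within distance $r$ of the boundary is at most $kr$, a nonlinear estimator retains the rate $n^{-s/(2s+1)}$ for $k$ up to $n^{1/(4s+2)}$, and no estimator does so for larger $k$. A constant effect is identified when the hidden length is bounded by less than half the length of the boundary, and not when the bound exceeds half. Under a fixed positive bound below half, its minimax rate is $n^{-s/(2s+2)}$, and the shortest honest confidence interval has length $n^{-2s/(4s+3)}$ when hidden borders are in fact absent. The threshold for $k$ and the last two rates are determined up to logarithmic factors.
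\end{abstract}

\section{Introduction}

We study boundary discontinuity (BD) designs whose continuity assumption fails on an unknown set. In a BD design, a unit with bivariate score $\bX_i$ is treated when that score lies on one side of a known curve $\B$. Cattaneo, Titiunik and Yu \cite{CTY} develop local polynomial methods for the boundary average treatment effect curve (BATEC) and its weighted average (WBATE),
\[
\tau(\bx)=\E[Y_i(1)-Y_i(0)\mid\bX_i=\bx],\quad\bx\in\B,
\qquad
\tau_\W=\int_\B\tau\,w\,d\ell ,
\]
where $\ell$ is length and $w$ integrates to one. When both regression functions have $s$ derivatives everywhere, these parameters are estimated at the rates $(\log n/n)^{s/(2s+2)}$ and $n^{-s/(2s+1)}$. The second is the rate of a univariate regression discontinuity design, and it is minimax \cite{CG}. Averaging along the boundary therefore removes one dimension, and most empirical BD studies report such an average \cite{CTYb}.

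Consider a policy that changes at a state line. Outcomes also jump at school district lines, city limits, rivers and highways. Some of these cross the state line. Others follow it for a while, so that the discontinuity there mixes several effects; this is the compound treatment problem of \cite{KT}. A researcher can rarely list all such borders. We ask what can be learned when their number, location, shape and effects are all unknown, and only their length is restricted.

We make three contributions. First, the BATEC can still be estimated at the rate $(\log n/n)^{s/(2s+2)}$, outside a part of $\B$ that is barely longer than the nearby hidden borders (Theorem \ref{thm:batec}).

Second, we construct a WBATE estimator that uses no information about the hidden set $\J$ and whose risk is at most a constant times
\begin{equation}\label{eq:psi}
n^{-\frac{s}{2s+1}}+\Psi_n(\J),
\qquad
\Psi_n(\J)=\int_\J\frac{r_n}{r_n+\dist(\bx,\B)}\,d\ell(\bx),
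\qquad r_n=\sqrt{\frac{\log n}{n}} .
\end{equation}
A transversal crossing adds only $r_n\log n$ to this bound. We give Gaussian confidence intervals, and a lower bound that matches up to logarithms as long as the loss from hidden borders is at most $n^{-1/4}$ (Theorems \ref{thm:wbate} and \ref{thm:wminimax}). For $s\ge2$ nonlinearity is essential, because one hidden district holds every linear estimator to the worst-case rate $n^{-1/3}$.

Third, we let the hidden borders coincide with $\B$ and take the effect to be constant. The threshold for identification is half the length of $\B$. Below it, the gain from averaging along the boundary is lost, and part of it is lost merely because hidden borders cannot be ruled out (Theorems \ref{thm:common} and \ref{thm:adapt}). For fixed $0<L<\ell(\B)/2$, the optimal lengths of honest confidence intervals are as follows, up to logarithmic factors.
\begin{center}
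\begin{tabular}{llcc}
\toprule
Hidden length allowed & Hidden length present & Optimal length & $s=2$\\
\midrule
none & none & $n^{-s/(2s+1)}$ & $n^{-2/5}$\\
at most $L$ & none & $n^{-2s/(4s+3)}$ & $n^{-4/11}$\\
at most $L$ & at most $L$ & $n^{-s/(2s+2)}$ & $n^{-1/3}$\\
\bottomrule
\end{tabular}
\end{center}
The first row is the known benchmark.

The upper bounds rest on a match between geometry and noise in the plane. Locally, hidden borders spoil polynomial approximation only on a family of squares whose side lengths sum to at most a multiple of the hidden length. The noise that a square contributes to a sample average is also proportional to its side length. The statistical cost of discarding suspicious squares is therefore controlled by length alone.

\subsection{Organization and Related Literature}

Section \ref{sec:setup} gives the assumptions and a pruned local polynomial fit. Compound treatments are usually handled by assuming them irrelevant or by choosing segments known to be free of them \cite{KT}, or by differencing against another period \cite{GNT}. Recent tests for BD designs concern manipulation of the score \cite{BCR} and the presence of discontinuities along the boundary \cite{Sam}. We are not aware of earlier minimax results for boundary effects under unknown other discontinuities. Estimation of piecewise smooth surfaces in integrated loss is classical \cite{KoTs,Don}, but that loss does not control values on a curve. Our fit uses multiscale residual checks in the spirit of \cite{DK}. Its analysis uses an elementary higher-order version of the Poincar\'e inequalities for functions with a small jump set \cite{DCL,CCS}, proved by a Calder\'on--Zygmund stopping argument.

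Sections \ref{sec:batec} and \ref{sec:wbate} study the BATEC and the WBATE. Linear procedures are nearly optimal over convex smoothness classes \cite{AK,IW}, and can fail over nonconvex ones \cite{CL}. Our estimator borrows hard thresholding \cite{DJ}, as used for sparse linear functionals in \cite{CCT}.

Section \ref{sec:common} studies a constant effect. The identification threshold is a geometric counterpart of the majority rule for invalid instruments \cite{KZCS}. The closest finite-dimensional problems are estimation of a null mean under contamination \cite{KG}, and confidence sets that adapt to unknown contamination or sparsity \cite{LG,NG}. Our lower bounds use moment matching \cite{LNS} and chi-square mixtures \cite{IS}. Section \ref{sec:ext} discusses extensions. The appendix contains all proofs.

\subsection{Notation}

We write $\En$ for the sample average and $\ell$ for one-dimensional Hausdorff measure. Constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $s$, the density bounds, the score support, the assignment regions and the weight function. Further dependence is stated where it occurs. They never depend on $\J$. All results are for $n$ larger than a constant of the same kind. In risk bounds, estimators are truncated to $[-2,2]$.

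\section{Setup}\label{sec:setup}

The score support $\X\subset\mathbb{R}^2$ is partitioned into known control and treatment regions $\A_0$ and $\A_1$, with common boundary $\B$. We observe $\bX_i$ and $Y_i=Y_i(t)$ when $\bX_i\in\A_t$.

\begin{assumption}[Design]\label{a:design}\leavevmode
\begin{enumerate}
\item The vectors $(Y_i(0),Y_i(1),\bX_i)$, $i=1,\dots,n$, are i.i.d.
\item $\X$ is compact, and the density of $\bX_i$ lies between two fixed positive constants on $\X$.
\item $\B$ lies in the interior of $\X$ and is a nonempty finite union of line segments that meet only at their endpoints (the vertices). Each segment has $\A_0$ on one side and $\A_1$ on the other.
\end{enumerate}
\end{assumption}

\begin{assumption}[Hidden Borders]\label{a:hidden}
Let $s\ge1$ be an integer. For $t\in\{0,1\}$, $Y_i(t)=\mu_t(\bX_i)+\varepsilon_i(t)$, where:
\begin{enumerate}
\item $\mu_t$ is Borel, $|\mu_t|\le1$, and $\E[e^{a\varepsilon_i(t)}\mid\bX_i]\le e^{a^2/2}$ for all $a\in\mathbb{R}$.
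\item There is a compact set $\J\subset\X$ with $\ell(\J)<\infty$ such that $\mu_0$ and $\mu_1$ are $s$ times continuously differentiable on $\operatorname{int}(\X)\setminus\J$, with all partial derivatives of order $s$ bounded by one in absolute value.
\end{enumerate}
\end{assumption}

\begin{assumption}[Weights]\label{a:weight}
The known function $w:\B\to(0,\infty)$ is measurable, bounded, bounded away from zero, and satisfies $\int_\B w\,d\ell=1$.
\end{assumption}

We set $\tau=\mu_1-\mu_0$. The case $\J=\emptyset$ and $s=p+1$ corresponds to the smoothness assumption of \cite{CTY}. The set $\J$ may have infinitely many components, may overlap $\B$, and may change with $n$. Replacing the unit bounds by other known constants affects only the constants below.

A \emph{side} is a segment of $\B$ together with one of its two normal directions. On a side we use coordinates $(u,y)$, where $u\in[0,a)$ is the position along the segment and $y>0$ is the distance in the normal direction. \emph{Dyadic squares} are the sets $[jr,(j+1)r)\times(j'r,(j'+1)r]$ with $r=2^{-k}a$ and integers $j,j',k\ge0$. We write $r_Q$ for the side length of $Q$, and call $Q$ a \emph{boundary square} if $j'=0$. On each segment, every prescribed side length is rounded down to the form $2^{-k}a$. For a family $\cE$ of squares, its \emph{cost} is $|\cE|=\sum_{Q\in\cE}r_Q$. We also write $\cE$ for the union of its members.

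Let $\cP$ be the polynomials of degree less than $s$ in each of $u$ and $y$. For $\varphi\in\cP$, let $\|\varphi\|_Q$ be the sum of the absolute values of its coefficients after $Q$ is shifted and scaled to the unit square. This norm dominates $\sup_Q|\varphi|$, is equivalent to it, and does not increase when $Q$ is replaced by a subsquare.

Set
\[
r_0=C_0r_n,\qquad\lambda=C_1r_0,\qquad\bar h=r_n^{1/(s+1)} .
\]
Here and below, $C_*,C_0,C_1,\dots$ are sufficiently large constants, chosen in that order. A square is \emph{resolved} if $r_Q\ge r_0$.

Fix a resolved square $R$ with $r_R\le\bar h$, and a candidate $P\in\cP$. \emph{Pruning} starts from $\cE=\emptyset$ and visits the resolved dyadic squares $Q\subseteq R$ in increasing order of size. The square $Q$ passes if the current members of $\cE$ inside $Q$ cost less than $r_Q$ and
\begin{equation}\label{eq:test}
\big|\En[(Y_i-P(\bX_i))\varphi(\bX_i)\I(\bX_i\in Q\setminus\cE)]\big|\le\lambda\,r_Q\|\varphi\|_Q
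\quad\text{for all }\varphi\in\cP .
\end{equation}
If $Q$ does not pass, it replaces those members in $\cE$. It suffices to check \eqref{eq:test} for $s^2$ monomials.

Let $\widehat P_R$ minimize the final cost over an $(r_0/r_R)$-net of the ball $\{P:\|P\|_R\le C_*\}$, and let $\widehat\cE_R$ be its final family. Replace $Y_i$ by $\widehat P_R(\bX_i)$ whenever $\bX_i\in\widehat\cE_R$, and let $\widetilde P_R\in\cP$ be the least squares fit on $R$ to these cleaned outcomes. Singular least squares fits are set to zero. For fixed $s$, both fits can be computed in time polynomial in $n$.

\section{Boundary Average Treatment Effect Curve}\label{sec:batec}

Hidden borders can concentrate near $\B$, so we fit the regression function throughout a strip and extrapolate along normal lines. For a function $g$ on $(0,H]$ and $0<z\le H/s$, define
\[
\mathsf{E}_zg=\sum_{j=1}^s(-1)^{j+1}\binom{s}{j}g(jz).
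\]
Let $1/\kappa$ be an integer and $H=\bar h/\kappa$. On each side, tile the strip $\{0<y\le H\}$ by dyadic squares $R$ with $r_R=\bar h$, and put $\widehat m=\widehat P_R$ on $R$. Estimate the boundary value at $u$ by the median of $\mathsf{E}_z\widehat m(u,\cdot)$, with $z$ uniform on $(0,H/s]$. Let $\widehat\tau(\bx)$ be the treated-side estimate minus the control-side estimate.

\begin{thm}[Convergence Rate: BATEC]\label{thm:batec}
Suppose Assumptions \ref{a:design} and \ref{a:hidden} hold. Fix $\eta\in(0,1)$ and $\kappa\le c\eta$. Let $L_n$ be the length of the part of $\J$ within distance $H$ of $\B$. There is a non-random set $\B^\circ\subseteq\B$, determined by $\J$, such that
\[
\ell(\B\setminus\B^\circ)\le(1+\eta)L_n+CH
\]
and, with probability at least $1-1/n$,
\[
\sup_{\bx\in\B^\circ}|\widehat\tau(\bx)-\tau(\bx)|\lesssim\kappa^{-s}\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+2}} .
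\]
\end{thm}

This is the uniform rate that \cite{CTY} obtain under global smoothness. An exceptional set of length $L_n$ cannot be avoided in general. Suppose $\J$ is a piece of one segment, and let $b$ be a small smooth function that is positive inside that piece and whose support meets $\B$ only in $\J$. Then $\mu_0=-b\I_{\A_1}$ and $\mu_1=b\I_{\A_0}$ give $\tau=b$, while the observed regression function is zero.

\section{Weighted Boundary Average Treatment Effect}\label{sec:wbate}

\subsection{Estimation and Uncertainty Quantification}

Choose a bandwidth $h\in[r_0,\bar h]$. On one side, the boundary squares with $r_0\le r_R\le h$ form binary trees. The \emph{top} squares have $r_R=h$, the \emph{bottom} squares have $r_R=r_0$, and every non-bottom square $R$ has two boundary children $R'$ and $R''$. Put
\[
\theta_R=\int_{\text{base of }R}\widetilde P_R\,w\,d\ell,
\qquad
d_R=\theta_{R'}+\theta_{R''}-\theta_R ,
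\]
and
\begin{equation}\label{eq:side}
\widehat\theta=\sum_{R\text{ top}}\theta_R+\sum_{R\text{ not bottom}}d_R\,\I(|d_R|>C_2\lambda).
\end{equation}
The estimator $\widehat\tau_\W$ is the sum of \eqref{eq:side} over treated sides minus its sum over control sides. Pruning removes small districts that lie near $\B$. The thresholded terms track the jumps of $\mu_t$ along $\B$, which are part of the estimand.

For standard errors, consider the plain estimator that uses ordinary least squares on the top squares, without pruning or thresholded terms. It has the form $\sum_i\gamma_iY_i$, with weights that depend only on the scores. Let $\widehat\varepsilon_i$ be the ordinary least squares residual from any one top square containing $\bX_i$, and let $\widehat\Omega=\sum_i\gamma_i^2\widehat\varepsilon_i^2$. Recall $\Psi_n$ from \eqref{eq:psi}.

\begin{thm}[Risk Bound and Confidence Intervals: WBATE]\label{thm:wbate}
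Suppose Assumptions \ref{a:design}--\ref{a:weight} hold and $r_0\le h\le\bar h$.
\begin{enumerate}
\item $\E|\widehat\tau_\W-\tau_\W|\lesssim h^s+(nh)^{-1/2}+\Psi_n(\J)$.
\item Suppose also that $\Var[Y_i\mid\bX_i]$ is bounded away from zero, $h/r_n\to\infty$, and $\sqrt{nh}\,(h^s+\Psi_n(\J))\to0$. Then $(\widehat\tau_\W-\tau_\W)/\widehat\Omega^{1/2}$ converges in distribution to $\mathsf{Normal}(0,1)$.
\end{enumerate}
\end{thm}

Under the conditions of part (ii), the usual Wald interval is valid, with the same standard error that the plain estimator would report.

\subsection{Minimax Rates}

Let $\Lambda:(0,\infty)\to[0,\infty)$ be nondecreasing, with $\Lambda(r)/r$ nonincreasing. It may depend on $n$. Let $\M(\Lambda)$ be the models that satisfy Assumptions \ref{a:design} and \ref{a:hidden} with
\[
\ell\big(\{\bx\in\J:\dist(\bx,\B)\le r\}\big)\le\Lambda(r)\quad\text{for all }r>0 .
\]
For example, $k$ line segments crossing $\B$ at angles bounded away from zero satisfy this condition with $\Lambda(r)\asymp kr$. A circle tangent to a segment of $\B$ satisfies it with $\Lambda(r)\asymp\sqrt r$.

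\begin{thm}[Minimax Rates: WBATE]\label{thm:wminimax}
Suppose Assumption \ref{a:weight} holds. With constants that do not depend on $\Lambda$:
\begin{enumerate}
\item Taking the infimum over all estimators,
\[
n^{-\frac{s}{2s+1}}+\min\{\Lambda(n^{-1/2}),n^{-1/4}\}
\lesssim\inf_{T}\sup_{\M(\Lambda)}\E|T-\tau_\W|
\lesssim n^{-\frac{s}{2s+1}}+\Lambda(n^{-1/2})\log^{3/2}n .
\]
The upper bound is attained by $\widehat\tau_\W$ with $h=n^{-1/(2s+1)}$.
\item If $\Lambda(r)\ge8r$ for all $r$, then every estimator $T=a_0+\sum_ia_iY_i$ whose coefficients depend only on the scores satisfies $\sup_{\M(\Lambda)}\E|T-\tau_\W|\gtrsim n^{-1/3}$.
\end{enumerate}
\end{thm}

The bounds in part (i) match up to logarithms when $\Lambda(n^{-1/2})\lesssim n^{-1/4}$. In that range, the loss is the hidden length allowed within one typical spacing between observations from $\B$. For $\Lambda(r)=kr$, the univariate rate is retained if $k\lesssim n^{1/(4s+2)}/\log^{3/2}n$, and is unattainable if $k/n^{1/(4s+2)}\to\infty$. Part (ii) covers location-based, distance-based and pooled local polynomial estimators of any order, with or without bias correction, when the bandwidths do not depend on the outcomes.

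\section{Constant Effects under Compound Treatments}\label{sec:common}

When $\J$ overlaps $\B$, the effect on the overlap must be inferred from the rest of the boundary. Let $\M_c(L)$ be the models that satisfy Assumptions \ref{a:design} and \ref{a:hidden} with $\ell(\J)\le L$ and $\mu_1-\mu_0$ equal to a constant $\tau$.

\subsection{Treatment Effect Estimation}

Let $\widetilde\tau$ be the median of $\widehat\tau(\bx)$ from Theorem \ref{thm:batec}, with respect to length on $\B$. Put
\[
h=\max\big\{n^{-1/(2s+1)},\,(Lr_n/\ell(\B))^{1/(s+1)}\big\}.
\]
For each dyadic interval $I\subset\B$ of length $h$, let $R^+$ and $R^-$ be the boundary squares on its treated and control sides, and let $D_I$ be the mean over $I$ of $\widetilde P_{R^+}-\widetilde P_{R^-}$. Clip each $D_I$ to $\widetilde\tau\pm C_3\lambda/h$, and let $\widehat\tau_c$ be the average of the clipped values.

\begin{thm}[Identification and Minimax Rates: Constant Effect]\label{thm:common}\leavevmode
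\begin{enumerate}
\item If $L>\ell(\B)/2$, then $\tau$ is not identified in $\M_c(L)$.
\item Fix $\eta\in(0,1/2)$. Uniformly over $0\le L\le(1/2-\eta)\ell(\B)$, with constants that may depend on $\eta$,
\[
n^{-\frac{s}{2s+1}}+\Big(\frac{L^2}{n\log^2n}\Big)^{\frac{s}{2s+2}}
\lesssim\inf_T\sup_{\M_c(L)}\E|T-\tau|
\lesssim n^{-\frac{s}{2s+1}}+\Big(\frac{L^2\log n}{n}\Big)^{\frac{s}{2s+2}} .
\]
The upper bound is attained by $\widehat\tau_c$.
\end{enumerate}
\end{thm}

For any fixed $L>0$, however small, a constant effect is therefore as hard to estimate as the BATEC at a single point of a smooth design, up to logarithms.

\subsection{Uncertainty Quantification}

A researcher may allow for hidden borders, find no evidence of them, and wish to report a short interval. The next theorem determines how short it can be. It requires only that some fixed fraction of $\B$, at an unknown location, be unconfounded.

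\begin{thm}[Adaptive Confidence Intervals: Constant Effect]\label{thm:adapt}
Fix $0<L<\ell(\B)$, and let constants depend on $L$.
\begin{enumerate}
\item There is an interval $\widehat{\mathrm{I}}$ with $\inf_{\M_c(L)}\P[\tau\in\widehat{\mathrm{I}}]\to1$ whose length is at most $Cn^{-2s/(4s+3)}\log n$ with probability tending to one, uniformly over the models in $\M_c(L)$ with $\J=\emptyset$. If $L<\ell(\B)/2$, its length never exceeds $C(\log n/n)^{s/(2s+2)}$.
\item Let $\alpha\in(0,1/2)$. There is a model with $\J=\emptyset$ under which every interval having coverage at least $1-\alpha$ over $\M_c(L)$ has length at least $c_\alpha n^{-2s/(4s+3)}$, with probability at least $(1-2\alpha)/2$.
\end{enumerate}
\end{thm}

The interval in part (i) is based on split-sample quadratic tests for residual structure at all scales near $\B$, including scales below the spacing between observations. By part (ii), no specification test can justify reporting an interval of the conventional length $n^{-s/(2s+1)}$.

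\section{Extensions and Future Research}\label{sec:ext}

\subsection{Imperfect Compliance and the Largest Effect}

Suppose the reduced-form outcome and the treatment status both satisfy Assumption \ref{a:hidden} with the same $\J$, and the first stage is bounded away from zero. The set $\B^\circ$ depends only on $\J$, so two applications of Theorem \ref{thm:batec} give the same rate on $\B^\circ$ for the fuzzy effect curve.

The largest effect $\sup_\B\tau$, also studied in \cite{CTY}, has no uniformly consistent estimator over $\M(\Lambda)$ when $\Lambda(r)\ge8r$. A hidden square of side length $1/n$ centered on $\B$ can change it by a constant, and contains no observation with probability tending to one.

\subsection{Open Questions}

We have not closed the logarithmic gaps, nor the gap in Theorem \ref{thm:wminimax} when $\Lambda(n^{-1/2})\gg n^{-1/4}$. Our tuning constants depend on the bounds in the assumptions and have not been calibrated for practice. Curved boundaries, scores of higher dimension and heavy-tailed errors are not covered.

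\appendix
\renewcommand{\thesection}{SA-\arabic{section}}

\section{Preliminary Lemmas}

Let $m=\mu_0\I_{\A_0}+\mu_1\I_{\A_1}$ and $\varepsilon_i=Y_i-m(\bX_i)$. The function $m$ has bounded derivatives of order $s$ off the compact set $\bar\J=\J\cup\B$. This set has zero area, so almost surely it contains no observation.

We work on one side at a time. Let $\cS_r=\{0\le u<a,\ 0<y\le r\}$, and consider only squares in a fixed strip that lies in the interior of $\X$. Put $\nu(G)=\ell(\bar\J\cap G)$. The base segment does not meet $\cS_r$. The other segments of $\B$ contribute $O(r)$ to $\nu(\cS_r)$ for small $r$, so corners of $\B$ act as additional transversal crossings.

We use two standard facts. The first is a Remez inequality, which follows by compactness because nonzero polynomials vanish on null sets. If $G\subseteq Q$ has at least half the area of $Q$, then
\begin{equation}\label{eq:remez}
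\int_G\varphi^2\gtrsim r_Q^2\|\varphi\|_Q^2,\qquad\varphi\in\cP .
\end{equation}
The analogous bound holds in one variable. The second concerns finite differences. For $g$ on $(0,H]$, $V\subseteq(0,H]$, and $z$ uniform on $(0,H/s]$,
\begin{equation}\label{eq:extrap}
|\mathsf{E}_zg-g(0+)|\le z^s\sup|g^{(s)}|,
\qquad
\P[jz\in V\text{ for some }j\le s]\le s^2\ell(V)/H .
\end{equation}

Call a dyadic square $Q$ \emph{rough} if $\nu(Q)>r_Q/8$, and \emph{clear} if $\nu(Q)\le r_Q/48$. Let $\cR(R)$ be the maximal rough dyadic squares in $R$, so that $\cR(R)=\{R\}$ if $R$ is rough. They are disjoint, and therefore
\begin{equation}\label{eq:cz}
|\cR(R)|\le8\nu(R),\qquad\area(\cR(R))\le8r_R\,\nu(R).
\end{equation}

\begin{lem}[Polynomial Approximation]\label{lem:approx}
There are polynomials $P_R\in\cP$ with $\|P_R\|_R\le C_*$, and $P_R=0$ for rough $R$, such that for every non-rough $R$:
\begin{enumerate}
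\item $|m-P_R|\lesssim r_R^s$ on each horizontal or vertical chord of $R$ that misses $\bar\J$;
\item $\|P_R-P_{R'}\|_{R'}\lesssim r_R^s$ for each non-rough child $R'$ of $R$;
\item $|m-P_R|\lesssim r_R^s$ on $R\setminus(\bar\J\cup\cR(R))$.
\end{enumerate}
\end{lem}

Let $F$ be the union of all rough squares that are not resolved, and let $Z_Q=\En[\I_{F\cap Q}]$. For resolved $Q$, the maximal such squares inside $Q$ cost at most $8\nu(Q)$. Hence
\begin{equation}\label{eq:dust}
\area(F\cap Q)\le8r_0\,\nu(Q),\qquad\E[Z_Q]\lesssim r_0\,\nu(Q).
\end{equation}

\begin{lem}[Sampling Event]\label{lem:event}
There is an event $\mathcal{G}$ of probability at least $1-1/n$ on which, for all sides, resolved squares $Q$ and $\varphi\in\cP$:
\[
\text{\normalfont(a) }\En[\varphi^2\I_Q]\asymp\int_Q\varphi^2,\qquad
\text{\normalfont(b) }|\En[\varepsilon\varphi\I_Q]|\lesssim r_0r_Q\|\varphi\|_Q,\qquad
\text{\normalfont(c) }Z_Q\lesssim r_0(\nu(Q)+r_0).
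\]
\end{lem}

Let $\Xi_R\in\cP$ be the least squares fit of the errors $\varepsilon_i$ on $R$. By (a) and (b), $\|\Xi_R\|_R\lesssim r_0/r_R$ on $\mathcal{G}$.

\begin{lem}[Pruned Fit]\label{lem:fit}
On $\mathcal{G}$, every clear square $R$ with $\rho=r_R\in[r_0,\bar h]$ satisfies:
\begin{enumerate}
\item $|\widehat\cE_R|\le16\nu(R)$;
\item $\|\widehat P_R-P_R\|_R\lesssim r_0/\rho$;
\item $\|\widetilde P_R-P_R-\Xi_R\|_R\lesssim\rho^s+(r_0\nu(R)+Z_R)/\rho^2$, and in particular $\|\widetilde P_R-P_R\|_R\lesssim r_0/\rho$.
\end{enumerate}
\end{lem}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:approx}}

Let $R$ be non-rough and $r=r_R$. Call a chord \emph{free} if it misses $\bar\J$. Projection does not increase length, so the free vertical chords have abscissae of total measure at least $7r/8$. We can therefore choose $s$ of them, $u_1,\dots,u_s$, at mutual distance at least $r/(4s)$. Choose free horizontal chords $y_1,\dots,y_s$ in the same way. Let $P_R\in\cP$ interpolate $m$ at the points $(u_j,y_k)$. The Lagrange bases $l_j(u)$ and $\tilde l_k(y)$ are uniformly bounded, so $\|P_R\|_R\le C_*$.

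On a free horizontal chord, univariate interpolation gives $m(u,y)=\sum_jl_j(u)m(u_j,y)+O(r^s)$. On the chord at $u_j$ it gives $m(u_j,y)=\sum_k\tilde l_k(y)m(u_j,y_k)+O(r^s)$. This proves (i) for horizontal chords, and the vertical case is symmetric.

The free horizontal chords of $R$ cover at least $3/4$ of each child, and they are free for the child. Thus (ii) follows from (i) and \eqref{eq:remez}.

If $\bx\notin\bar\J\cup\cR(R)$, every dyadic square $Q$ with $\bx\in Q\subseteq R$ is non-rough. The small ones miss the closed set $\bar\J$, so $P_Q(\bx)\to m(\bx)$ as $Q$ shrinks. Summing (ii) along this chain gives (iii). \qed

\subsection{Proof of Lemma \ref{lem:event}}

There are $O(n)$ resolved squares, and each has expected count at least $cC_0^2\log n$. Bernstein's inequality for the entries of the Gram matrices gives (a) when $C_0$ is large. Given scores that satisfy (a), and a monomial $\varphi$ of unit norm, $\En[\varepsilon\varphi\I_Q]$ is sub-Gaussian with variance proxy $O(r_Q^2/n)$. This gives (b). By Chernoff's bound, $nZ_Q\le2n\E[Z_Q]+C\log n$ except with probability $n^{-3}$, and \eqref{eq:dust} gives (c). A union bound completes the proof. \qed

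\subsection{Proof of Lemma \ref{lem:fit}}

Let $\cE_R$ be the resolved members of $\cR(R)$. The remaining members lie in $F$. We first record two facts.

\emph{Fact 1.} At every stage of pruning, each square already visited satisfies \eqref{eq:test} for the current family. Indeed, after the visit to $Q$, the set $Q\setminus\cE$ either stays the same or becomes empty.

\emph{Fact 2.} Let $Q\subseteq R$ be resolved and not contained in a member of $\cE_R$. Let $G$ be obtained from $Q$ by removing resolved dyadic squares of total cost at most $2r_Q$, including all members of $\cE_R$ inside $Q$. If $\|P-P_R\|_R\le r_0/\rho$, then
\begin{equation}\label{eq:G}
|\En[(Y-P)\varphi\I_G]|\le Cr_0r_Q\|\varphi\|_Q ,
\end{equation}
where $C$ does not depend on $C_1$. To see this, write $Y-P=\varepsilon+(m-P)$. For the first term, apply (b) to $Q$ and to the maximal removed squares. On $G\setminus F$, Lemma \ref{lem:approx}(iii) gives $|m-P|\lesssim\rho^s+r_0/\rho\lesssim r_0/r_Q$, and $\En[\I_Q]\lesssim r_Q^2$. On $G\cap F$ we have $|m-P|\lesssim1$, and $Z_Q\lesssim r_0r_Q$ by (c), because $Q$ is not rough.

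\emph{Part (i).} Prune with a net point $P$ such that $\|P-P_R\|_R\le r_0/\rho$. Let $\mathcal{D}$ be the maximal resolved squares in $R$ with $\nu(Q)>r_Q/16$, so that $|\mathcal{D}|\le16\nu(R)$. Consider a visited square $Q$ that is not contained in a member of $\mathcal{D}$, and suppose the current cost inside $Q$ is less than $r_Q$. The members of $\cE_R$ inside $Q$ cost at most $8\nu(Q)\le r_Q/2$. By Fact 1, they contribute at most $\lambda r_Q\|\varphi\|_Q/2$ to the left side of \eqref{eq:test}. By Fact 2, the rest of $Q\setminus\cE$ contributes at most $Cr_0r_Q\|\varphi\|_Q$. Hence $Q$ passes if $C_1\ge2C$.

It follows that a visit to a square not contained in a member of $\mathcal{D}$ never increases the cost. After the visit to any $Q\in\mathcal{D}$, the cost inside $Q$ is at most $r_Q$. The final cost for $P$ is thus at most $|\mathcal{D}|$, and $\widehat P_R$ does at least as well.

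\emph{Part (ii).} Put $U=\cE_R\cup\widehat\cE_R$ and $G=R\setminus U$. The two families cost at most $24\nu(R)\le\rho/2$ in total, so $\area(U)\le\rho^2/4$. We have
\[
\I_G=\I_{R\setminus\widehat\cE_R}-\sum_{Q\in\cE_R}\I_{Q\setminus\widehat\cE_R}.
\]
Fact 1 therefore gives $|\En[(Y-\widehat P_R)\varphi\I_G]|\le2\lambda\rho\|\varphi\|_R$, and Fact 2 gives a bound of the same order with $P_R$ in place of $\widehat P_R$. Take $\varphi=\widehat P_R-P_R$ and subtract. Since $G$ is a union of resolved squares, (a) and \eqref{eq:remez} yield
\[
\rho^2\|\varphi\|_R^2\lesssim\En[\varphi^2\I_G]\lesssim r_0\rho\|\varphi\|_R .
\]

\emph{Part (iii).} Let $\widetilde Y$ be the cleaned outcome. On $R$,
\[
\widetilde Y-P_R-\varepsilon=(m-P_R)\I_G+\sum_{Q\in\cE_R}(Y-\widehat P_R)\I_{Q\setminus\widehat\cE_R}+(\widehat P_R-P_R)\I_U-\varepsilon\I_U .
\]
Multiply by $\varphi$ with $\|\varphi\|_R\le1$ and average. The first term is $O(\rho^{s+2}+Z_R)$. Each of the other three is $O(r_0\nu(R))$: the second by Fact 1, the third by (ii) and $\area(U)\lesssim\rho\nu(R)$, and the fourth by (b). The polynomial $\widetilde P_R-P_R-\Xi_R$ is the least squares fit of the left side, so (a) gives the first bound. The second follows from (c) and $\rho^{s+1}\le r_0$. \qed

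\subsection{Proof of Theorem \ref{thm:batec}}

On each side, let $U$ be the union of the non-clear tiles and of the sets $\cR(R)$ over all tiles $R$. By \eqref{eq:cz}, $\area(U)\le56\bar h\,\nu(\cS_H)$. On $\mathcal{G}$, Lemmas \ref{lem:approx} and \ref{lem:fit} give $|\widehat m-m|\lesssim\bar h^s+r_0/\bar h\lesssim\bar h^s$ off $U\cup\bar\J$. We obtain $\B^\circ$ by removing three sets from $\B$.

First, remove the points within distance $CH$ of a vertex. For $C$ large, the closed two-sided normal segments of half-length $H$ through the remaining points are disjoint, and meet $\B$ only at their centers. Second, remove the points whose normal segment meets $\J$. By projection, they have length at most $L_n$. Third, remove the points whose normal segment meets $U$, on either side, in length at least $H/(2s^2)$. By Markov's inequality, they have length $O(\kappa(L_n+H))$. For $\kappa\le c\eta$, this gives the bound on $\ell(\B\setminus\B^\circ)$.

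At a remaining point, \eqref{eq:extrap} shows that for more than half of the values of $z$, all $s$ evaluation points avoid $U$. For those values, $\mathsf{E}_z\widehat m(u,\cdot)$ is within $O(H^s)$ of the boundary value of $\mu_t$ for that side. The same then holds for the median. \qed

\subsection{Proof of Theorem \ref{thm:wbate}}

Fix a side adjacent to $\A_t$, work on $\mathcal{G}$, and put $\Psi=\Psi_n(\J)+r_n\log n$. Since $y\ge\dist(\bx,\B)$ in the strip, summing a geometric series gives
\begin{equation}\label{eq:layers}
\ell(\J\cap\B)+\sum_{r_0\le r\le h}\frac{r_0}{r}\,\nu(\cS_r)\lesssim\Psi ,
\end{equation}
where the sum is over dyadic scales. There are at most $48\nu(\cS_r)/r$ non-clear boundary squares at scale $r$. Their total number is therefore $O(\Psi/r_0)$.

For clear $R$, let $\theta_R^*$ be the integral of $P_Rw$ over the base of $R$. For the other squares, let $\theta_R^*=\theta_R$. Lemma \ref{lem:fit} gives $|\theta_R-\theta_R^*|\lesssim r_0$ for every $R$. Let $d_R^*=\theta^*_{R'}+\theta^*_{R''}-\theta_R^*$.

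If $R$, $R'$ and $R''$ are all clear, Lemma \ref{lem:approx}(ii) gives $|d_R^*|\lesssim r_R^{s+1}\le r_0$. Then $|d_R|\le C_2\lambda$, so the term is dropped from \eqref{eq:side}, and these $|d_R^*|$ sum to $O(h^s)$. For each of the $O(\Psi/r_0)$ other squares, $|d_R\I(|d_R|>C_2\lambda)-d_R^*|\lesssim r_0$. The $d_R^*$ telescope, so
\begin{equation}\label{eq:tele}
\widehat\theta=\sum_{R\text{ bottom}}\theta_R^*+\sum_{R\text{ top}}(\theta_R-\theta_R^*)+O(h^s+\Psi).
\end{equation}

Let $R$ be a bottom square with base $I$. If $R$ is clear, Lemma \ref{lem:approx}(i) gives $|P_R-\mu_t|\lesssim r_0^s$ on $I$, outside a set of length $\nu(R)+\ell(\J\cap I)$. If $R$ is not clear, then $\widetilde P_R$ is either $\widehat P_R$ or the ordinary least squares fit, so it is bounded. The error $\theta_R^*-\int_I\mu_tw\,d\ell$ is then $O(r_0)=O(\nu(R))$. By \eqref{eq:layers}, the first sum in \eqref{eq:tele} equals the integral of $\mu_tw$ over the segment, plus $O(h^s+\Psi)$.

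For the second sum, use Lemma \ref{lem:fit}(iii) on clear top squares and $\|\Xi_R\|_R\lesssim r_0/h$ on the others. It equals
\[
\sum_{R\text{ top}}\int_{\text{base of }R}\Xi_R\,w\,d\ell+O\Big(h^s+\Psi+h^{-1}\sum_{R\text{ top}}Z_R\Big).
\]
By \eqref{eq:dust} and \eqref{eq:layers}, $h^{-1}\sum Z_R$ has expectation $O(\Psi)$. Adding the sides with their signs,
\begin{equation}\label{eq:lin}
\widehat\tau_\W-\tau_\W=\sum_i\gamma_i\varepsilon_i+\mathfrak{R},
\qquad\E[|\mathfrak{R}|\I_{\mathcal{G}}]\lesssim h^s+\Psi .
\end{equation}
When the scores satisfy (a), $|\gamma_i|\lesssim(nh)^{-1}$ and $O(nh)$ weights are nonzero. Also $r_n\log n=o((nh)^{-1/2})$, because $h\le\bar h$. This proves (i).

For (ii), consider the top squares over the middle third of one side. They meet no other top square. Their weights sum, up to sign, to the integral of $w$ over their bases, which is bounded away from zero. The Cauchy--Schwarz inequality then gives $\Omega:=\sum_i\gamma_i^2\Var[\varepsilon_i\mid\bX_i]\asymp(nh)^{-1}$. Conditionally on the scores, Lyapunov's theorem shows that $\sum_i\gamma_i\varepsilon_i/\Omega^{1/2}$ is asymptotically standard normal, and Chebyshev's inequality gives $\sum_i\gamma_i^2\varepsilon_i^2/\Omega\to1$ in probability.

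It remains to replace $\varepsilon_i$ by $\widehat\varepsilon_i$. On a top square, least squares projection gives
\[
\En[(\widehat\varepsilon-\varepsilon)^2\I_R]\le\En[(m-P_R)^2\I_R]+\En[\Xi_R^2\I_R].
\]
The first term has expectation $O(h^{2s+2}+h\nu(R))$, by Lemma \ref{lem:approx} and \eqref{eq:cz}. The second is $O(r_0^2)$ on $\mathcal{G}$. Each side thus contributes $O_\P(h^{2s}+\nu(\cS_h)+r_0^2/h^2)$ to $\Omega^{-1}\sum_i\gamma_i^2(\widehat\varepsilon_i-\varepsilon_i)^2$. This tends to zero, since $\nu(\cS_h)\lesssim h\Psi/r_0=o(\sqrt h)$. Hence $\widehat\Omega/\Omega\to1$ in probability, and \eqref{eq:lin} completes the proof. \qed

\subsection{Preliminaries for the Lower Bounds}\label{sec:lb}

Fix any admissible score density, and let $Y_i(t)\in\{-1,1\}$ have conditional mean $\mu_t(\bX_i)$. Such outcomes satisfy Assumption \ref{a:hidden}(i). For a prior on $m$, the chi-square divergence of the mixture from the model $m=0$ satisfies
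\begin{equation}\label{eq:chi}
1+\chi^2=\E\Big[\Big(1+\int mm'\,d\P_{\bX}\Big)^n\Big]\le\E\exp\Big(n\int mm'\,d\P_{\bX}\Big),
\end{equation}
where $m$ and $m'$ are independent draws from the prior. We use Le Cam's method with mixtures \cite[Section 2.7.4]{Tsy}. Suppose two priors each put mass at least $9/10$ on models in the class, that the parameter values on these two sets are $\Delta$ apart, and that the mixtures are within $1/2$ in total variation. Then the minimax risk is at least $c\Delta$.

For small $h$, define $g_h$ on $\{\dist(\bx,\B)<2h\}$ by convolving $\I_{\A_1}$ with a fixed smooth probability density rescaled to the disc of radius $h$. Put $g_h=\I_{\A_1}$ elsewhere. Then $g_h$ is smooth on $\operatorname{int}(\X)$, with derivatives of order $j$ bounded by $Ch^{-j}$. The function
\[
v_h=\I_{\A_1}-g_h
\]
is bounded by one and vanishes outside the layer $\{\dist(\bx,\B)\le h\}$, which has area $O(h)$.

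Take $\mu_0=-\delta g_h$ and $\mu_1=\mu_0+\delta$, with $h=n^{-1/(2s+1)}$ and $\delta=ch^s$. This model has $\J=\emptyset$, constant effect $\delta$ and $m=\delta v_h$. Comparing it with $m=0$ through \eqref{eq:chi} gives the familiar term $n^{-s/(2s+1)}$ in Theorems \ref{thm:wminimax} and \ref{thm:common}.

\subsection{Proof of Theorem \ref{thm:wminimax}}

\emph{Upper bound.} Split $\J$ into $O(\log n)$ dyadic layers around $\B$. This gives
\[
\Psi_n(\J)\lesssim\sum_{0\le k\le C\log n}2^{-k}\Lambda(2^kr_n)\lesssim\Lambda(r_n)\log n\le\Lambda(n^{-1/2})\log^{3/2}n .
\]
Now apply Theorem \ref{thm:wbate}(i).

\emph{Lower bound.} For small $r$, place $M\asymp1/r$ disjoint squares $Q_j$ of side length $r$ along the middle third of one segment, centered on it and aligned with it. The part of $\partial Q_j$ within distance $x$ of $\B$ has length at most $8\min\{x,r\}$.

Take $r=n^{-1/2}$ and $q=c\min\{\Lambda(r),n^{-1/4}\}$. We may assume $q\ge cn^{-s/(2s+1)}$, so that $qM\to\infty$. Let $\mu_0=0$ and $\mu_1=\frac12\sum_j\xi_j\I_{Q_j}$, where the $\xi_j$ are independent Bernoulli$(q)$ variables. Let $\J$ be the union of the boundaries of the selected squares. With probability tending to one, $qM/2\le\sum_j\xi_j\le2qM$. In that case $\tau_\W\gtrsim q$, and for small $c$ the hidden length within distance $x$ is at most
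\[
16qM\min\{x,r\}\le\Lambda(r)\min\{x/r,1\}\le\Lambda(x).
\]
By \eqref{eq:chi}, $1+\chi^2\le\E\exp(C\sum_j\xi_j\xi_j')\le\exp(C'q^2M)$, and $q^2M\lesssim c^2$. Comparison with the model $\mu_0=\mu_1=0$ proves (i).

\emph{Linear estimators.} Take $r=n^{-1/3}$, and let $\mathsf{R}$ be the worst-case risk of $T$. At $\mu_0=\mu_1=0$, symmetry and Khintchine's inequality give $\E[|a_0|+(\sum_{i\ge1}a_i^2)^{1/2}]\lesssim\mathsf{R}$. Each model $\mu_0=0$, $\mu_1=\frac12\I_{Q_j}$ belongs to $\M(\Lambda)$ and has $\tau_\W\ge cr$. Let $\mathcal{H}$ be the event that $\bigcup_jQ_j$ contains at most $Cnr$ scores, so that $\P[\mathcal{H}]\ge1/2$. Apply Jensen's inequality conditionally on the scores, average over $j$, and use the Cauchy--Schwarz inequality:
\[
\mathsf{R}\ge\E\Big[\I_{\mathcal{H}}\Big(cr-|a_0|-\frac{C\sqrt{nr}}{M}\Big(\sum_{i\ge1}a_i^2\Big)^{1/2}\Big)\Big]\ge\frac{cr}{2}-C'\mathsf{R}.
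\]
The last step uses $\sqrt{nr}/M\asymp1$. This proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:common}}

\emph{Part (i).} Choose disjoint compact sets $\B',\B''\subset\B$, each a finite union of segments of total length at least $\ell(\B)-L$. Let $b$ be smooth, equal to $0$ near $\B'$ and equal to $1$ near $\B''$. Let $c>0$ be small. The model with $\tau=0$ and $\mu_0=cb\I_{\A_1}$ has as hidden borders the closure of $\B\setminus\B'$. The model with $\tau=c$ and $\mu_0=c(b-1)\I_{\A_1}$ has as hidden borders the closure of $\B\setminus\B''$. Both belong to $\M_c(L)$ and have $m=cb\I_{\A_1}$. With binary outcomes they generate the same data.

\emph{Upper bound in (ii).} Work on $\mathcal{G}$. Since $(1+\eta)(1/2-\eta)<1/2$, the set $\B^\circ$ covers more than half of $\B$. Hence $|\widetilde\tau-\tau|\lesssim\bar h^s\lesssim r_0/h$.

Call $I$ \emph{valid} if $R^+$ and $R^-$ are clear and $\ell(\J\cap I)\le\ell(I)/4$. There are $O((L+h)/h)$ invalid intervals. For valid $I$, Lemma \ref{lem:approx}(i) gives $P_{R^+}-P_{R^-}=\tau+O(h^s)$ on at least half of $I$. By the Remez inequality, this holds on all of $I$. Lemma \ref{lem:fit} then gives $|D_I-\tau|\lesssim r_0/h$, so valid intervals are not clipped.

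Each clipped value is within $O(r_0/h)$ of $\tau$, and $\|\Xi_{R^\pm}\|_{R^\pm}\lesssim r_0/h$ for every interval. By Lemma \ref{lem:fit}(iii), $\widehat\tau_c-\tau$ is therefore the average over all $I$ of the means of $\Xi_{R^+}-\Xi_{R^-}$, plus
\[
O\Big(h^s+\frac{(L+h)r_0}{h}+\frac1h\sum_RZ_R\Big).
\]
The average has conditional variance $O((nh)^{-1})$ when the scores satisfy (a). By \eqref{eq:dust}, the risk is $O(h^s+(nh)^{-1/2}+Lr_n/h)$. The choice of $h$ gives the stated bound.

\emph{Lower bound in (ii).} Put $r=n^{-1/2}$, $K=\lceil\log n\rceil$ and $h=(Lr/K)^{1/(s+1)}$. By Section \ref{sec:lb}, we may assume $h\ge n^{-1/(2s+1)}$. For small constants $c_1$ and $c_2\le c_1/8$, let
\[
q=c_1Lr/h=c_1Kh^s,\qquad A=K/q,\qquad\delta=c_2h^s .
\]
Then $\delta A\le1/8$.

For a polynomial $p$ of degree at most $K$, Bernstein's inequality for derivatives gives
\[
|p(1)-p(0)|\le\frac{K}{\sqrt{A^2-1}}\sup_{[-A,A]}|p|\le2q\sup_{[-A,A]}|p| .
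\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $[-A,A]$, of total variation at most $2q$, such that $\int p\,d\sigma=p(1)-p(0)$ for all such $p$. Its two parts have equal mass. Let $\pi_0$ be the normalized sum of $\sigma_+$ and a unit atom at $0$. Let $\pi_1$ be the normalized sum of $\sigma_-$ and a unit atom at $1$. Then $\pi_0$ and $\pi_1$ share their first $K$ moments, and $\pi_\iota(\{\iota\})\ge1-q$ for $\iota\in\{0,1\}$.

Cover the layer $\{\dist(\bx,\B)\le h\}$ by $M\lesssim h/r^2$ squares $Q_j$ from a grid of mesh $r$, with centers $\bx_j$. Put $\bar v=\I_{\A_1}-g_h(\bx_j)$ on $Q_j$, and $\bar v=0$ elsewhere. Then $|v_h-\bar v|\lesssim r/h$. Under prior $\iota$, draw the $z_j$ independently from $\pi_\iota$ and set
\[
\tau=\iota\delta,\qquad\mu_0=-\iota\delta g_h+\delta\bar v\sum_j(z_j-\iota)\I_{Q_j},\qquad\mu_1=\mu_0+\tau .
\]
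Let $\J$ be the union of $\partial Q_j\cup(\B\cap\bar Q_j)$ over the $j$ with $z_j\ne\iota$. Assumption \ref{a:hidden} holds for small $c_2$, with $|\mu_t|\le1/2$. Also $\E[\ell(\J)]\lesssim qMr\lesssim c_1L$. For small $c_1$, each prior therefore puts mass at least $9/10$ on $\M_c(L)$.

The observed regression function is
\[
m=\iota\delta(v_h-\bar v)+\delta\bar v\sum_jz_j\I_{Q_j}.
\]
Given $(z_j)$, deleting the first term changes the law of the sample by a Kullback--Leibler divergence of order $nh\delta^2(r/h)^2\lesssim h^{2s-1}\to0$. After this deletion, and given the scores, the likelihood of the outcomes in $Q_j$ is a polynomial in $z_j$. Its degree is at most the number of observations in $Q_j$. The two mixtures thus agree unless some square contains more than $K$ observations, which has probability at most $MC^{K+1}/(K+1)!\to0$. Le Cam's method gives the lower bound $c\delta$. \qed

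\subsection{Proof of Theorem \ref{thm:adapt}}

Throughout, $h=n^{-2/(4s+3)}$, so that $nh^{2s+3/2}=1$.

\emph{Part (ii).} Cover the layer by $M\lesssim1/h$ squares $Q_j$ from a grid of mesh $h$. Let the $\xi_j$ be independent Bernoulli$(q)$ variables, let $z_j=1-\xi_j/q$, and let $\delta=ch^s$. Set
\[
\tau=\delta,\qquad\mu_0=-\delta g_h-\frac{\delta}{q}\,v_h\sum_j\xi_j\I_{Q_j},
\qquad\text{so that}\qquad m=\delta v_h\sum_jz_j\I_{Q_j}.
\]
The hidden borders are the sets $\partial Q_j\cup(\B\cap\bar Q_j)$ with $\xi_j=1$. Their expected length is $O(q)$. Choose the constant $q$ so that $\P[\ell(\J)>L]\le(1-2\alpha)/4$. Assumption \ref{a:hidden} holds when $c/q$ is small.

The products $z_jz_j'$ have mean zero and are bounded by $q^{-2}$. By \eqref{eq:chi} and Hoeffding's lemma,
\[
1+\chi^2\le\exp\big(Cq^{-4}M(n\delta^2h^2)^2\big)\le\exp(C'q^{-4}c^4).
\]
For small $c$, the mixture is within $(1-2\alpha)/4$ in total variation of the model $\mu_0=\mu_1=0$. Under that model, the interval therefore contains both $0$ and $\delta$ with probability at least $(1-2\alpha)/2$.

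\medskip
\emph{Part (i), Step 1: construction.} Now put $\delta=h^s$. Keep the boundary squares $R$ with $r_R=h$ whose bases are at distance at least $Ch$ from every vertex. They are disjoint and do not meet $\B$. Their number is $M\asymp1/h$, and their bases form a set $\B_h$ with $\ell(\B\setminus\B_h)\lesssim h$.

Let $N=\lfloor cnh^2\rfloor$. With probability tending to one, every square contains at least $4N$ observations. Split the first $4N$ into four equal groups. Condition on the square in which each observation falls. The groups are then independent i.i.d.\ samples, and their score law $\P_R$ has density of order $h^{-2}$ on $R$.

Let $\check P_R\in\cP$ be the least squares fit from group 1. Set it to zero if the smallest eigenvalue of the normalized Gram matrix is below a small constant, an event of probability at most $Ce^{-cN}$. Put $P_R^\circ=\E[\check P_R]$. Comparison with the $L_2(\P_R)$ projection of $m$ gives
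\[
\|P_R^\circ\|_R\lesssim1,\qquad\E\|\check P_R-P_R^\circ\|_R^2\lesssim1/N .
\]
If $\J=\emptyset$, then $|m-P_R^\circ|\lesssim\delta$ on $R$, because least squares reproduces polynomials. Let $\check D$ and $D^\circ$ be the treated-minus-control jumps of these two families of polynomials, viewed as functions on $\B_h$. Let $\check\tau$ and $\tau^\circ$ be their means over $\B_h$.

For dyadic $Q\subset R$, let $a_Q$ be the group 2 average of $(Y-\check P_R)\I_Q$. Then
\[
\alpha_Q:=\E[a_Q]=\int_Q(m-P_R^\circ)\,d\P_R .
\]
Let $k_n=\lceil\log_2(1/\delta)\rceil$. For $1\le k\le k_n$, let $V_k$ be the vector of all $2^ka_Q$ with $r_Q=2^{-k}r_R$, over all $R$. Let $V_0=h^{-1/2}(\check D-\check\tau)\in L_2(\B_h)$. Groups 3 and 4 give independent copies $V_k'$. Define
\[
T_k=\langle V_k,V_k'\rangle,\qquad b_k=2^kh^{2s-1}\log n .
\]
If all squares have enough observations and $T_k\le b_k$ for all $0\le k\le k_n$, report $\check\tau\pm C_4\delta\log n$. Otherwise report $\widetilde\tau\pm C_4\bar h^s$ when $L<\ell(\B)/2$, and $[-2,2]$ when $L\ge\ell(\B)/2$. These fallback intervals contain $\tau$ on $\mathcal{G}$.

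\medskip
\emph{Step 2: the tests.} Each $V_k$ lies in a space of dimension $O(4^kM)$, and its covariance operator has norm $O(1/N)$. For $k=0$, this follows from independence across squares. For $k\ge1$, a unit linear combination of the coordinates within one square is the group 2 average of $(Y-\check P_R)\psi$, for a function $\psi$ with $\int\psi^2d\P_R\lesssim1$. Conditioning on group 1 shows that its variance is $O(1/N)$.

Let $e_k=\|\E V_k\|^2=\E[T_k]$. Since $\sqrt M/N\asymp h^{2s-1}$,
\[
\Var[T_k]\lesssim\frac{e_k}{N}+\frac{4^kM}{N^2}\lesssim\frac{(e_k+b_k)^2}{\log^2n}.
\]
By Chebyshev's inequality, $|T_k-e_k|\le(e_k+b_k)/2$ for all $k\le k_n$, with probability $1-O(1/\log n)$. We work on this event.

If $\J=\emptyset$, then $e_k\lesssim M\delta^2=o(b_k)$, so all tests accept. This proves the claims about length. In any model, acceptance implies $e_k\le3b_k$ for all $k\le k_n$. Moreover, $\Var[\check\tau]\lesssim(MN)^{-1}\lesssim\delta^2$. For coverage it therefore suffices to prove the deterministic implication
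\begin{equation}\label{eq:goal}
e_k\le3b_k\text{ for all }k\le k_n\quad\Longrightarrow\quad|\tau^\circ-\tau|\lesssim\delta\log n .
\end{equation}

\medskip
\emph{Step 3: residual mass on families of squares.} Assume the left side of \eqref{eq:goal}. Let $\cE$ be any family of distinct proper dyadic subsquares, with $n_k$ members at level $k$. For $k\le k_n$, the Cauchy--Schwarz inequality bounds the sum of $|\alpha_Q|$ at level $k$ by
\[
2^{-k}\sqrt{n_ke_k}\lesssim\frac{\delta}{h}\sqrt{n_k2^{-k}h\log n}.
\]
For $k>k_n$, we have $|\alpha_Q|\lesssim4^{-k}\lesssim\delta r_Q/h$. Since $\sum_kn_k2^{-k}h\asymp|\cE|$ and $k_n\lesssim\log n$,
\begin{equation}\label{eq:family}
\sum_{Q\in\cE}|\alpha_Q|\lesssim\frac{\delta\log n}{h}\,(1+|\cE|).
\end{equation}

\medskip
\emph{Step 4: $m$ is close to $P_R^\circ$ on most of the strip.} Let $\kappa$ be a small negative power of two, to be fixed in Step 5. Constants in this step do not depend on $\kappa$. Divide each $R$ into dyadic squares $S$ with $r_S=\kappa r_R$, and put $\varphi_S=P_S-P_R^\circ$.

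By equivalence of norms on $\cP$, there is a constant $c_0$ such that each $S$ has a dyadic subsquare $S'$ with $r_{S'}=c_0r_S$, on which $\varphi_S$ has one sign and $|\varphi_S|\gtrsim\|\varphi_S\|_S$. Call $S$ \emph{usable} if $16\nu(S)\le c_0r_S$. By \eqref{eq:cz}, the members of $\cR(S)$ are then smaller than $S'$ and cover at most a quarter of it. Lemma \ref{lem:approx}(iii) gives
\[
\kappa^2\|\varphi_S\|_S\lesssim\Big|\int_{S'\setminus\cR(S)}\varphi_S\,d\P_R\Big|
\lesssim\kappa^2\delta+|\alpha_{S'}|+\sum_{Q\in\cR(S)}|\alpha_Q| .
\]
Over all usable $S$, the squares $S'$ cost $O(1/\kappa)$ and the families $\cR(S)$ cost at most $8L$. By \eqref{eq:family},
\[
\sum_{S\text{ usable}}\area(S)\,\|\varphi_S\|_S\lesssim\kappa^{-1}h\delta\log n .
\]
Let $U$ be the union of the unusable squares, the sets $\cR(S)$, and the squares with $\|\varphi_S\|_S>\kappa^{-2}\delta\log n$. Then $\area(U)\lesssim\kappa h$, and
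\begin{equation}\label{eq:most}
|m-P_R^\circ|\lesssim\kappa^{-2}\delta\log n\quad\text{on }R\setminus(U\cup\J).
\end{equation}

\medskip
\emph{Step 5: one unconfounded normal line.} Consider three requirements on a point $\bx\in\B_h$ and the closed normal segment through its two squares.
\begin{itemize}[noitemsep]
\item The segment misses $\J$. This fails on a set of length at most $L$.
\item The segment meets $U$ in length less than $r_R/(2s^2)$. This fails on a set of length $O(\kappa)$.
\item $|D^\circ(\bx)-\tau^\circ|\le\kappa^{-1}\delta\log n$. Since $e_0\le3b_0$, this fails on a set of length $O(\kappa^2)$.
\end{itemize}
Because $L<\ell(\B)$, we can fix $\kappa$ so small that some $\bx$ meets all three for large $n$.

By \eqref{eq:extrap}, there is a step $z$ for which all $2s$ evaluation points on the two sides of $\bx$ avoid $U$. On this normal line, $\mathsf{E}_z$ is exact for $P_R^\circ$ and has error $O(\delta)$ for $m$. The jump of $m$ at $\bx$ equals $\tau$, because $\bx\notin\J$. Hence \eqref{eq:most} gives $|D^\circ(\bx)-\tau|\lesssim\kappa^{-2}\delta\log n$. Together with the third requirement, this proves \eqref{eq:goal}. \qed

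\end{document}
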